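# Uniform Recovery Guarantees for Slow Time Phase Coded MIMO Radar with Any Number of Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random slow time phase codes let the transmitters of a MIMO radar share one pulse shape, but every receiver then sees the same randomness. In this paper, we bound the number of targets that such a radar can recover in one range bin, for targets on the angle-Doppler grid, a filled virtual array and independent uniform phases. With $N_T$ transmitters, on the order of $s(\log N_T+\log N_P\log\log N_P)$ pulses $N_P$ suffice. With high probability, one draw of the code then gives stable recovery of every scene with at most $s$ targets per receive beam, by a sequence of convex programs. The condition does not involve the number of receivers $N_R$. For $N_T\ge2$ and $s$ above a constant, every uniformly stable decoder needs on the order of $s\log(N_TN_P)$ pulses. We also show that $\ell_1$ minimization cannot give this guarantee: for $N_T\ge11$ and $N_R\ge16$, it needs on the order of $s\log^2N_R$ pulses for a particular fixed scene.

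## I. INTRODUCTION

A MIMO radar with $N_T$ transmitters and $N_R$ receivers can resolve angles like an array of $N_TN_R$ elements, provided that the returns of the transmitters can be separated. Slow time coding separates them by changing the phase of each transmitter from pulse to pulse. The phases may follow ramps, as in Doppler Division Multiple Access (DDMA) [2], or be drawn at random, as in Slow Time Code Division Multiple Access (ST-CDMA) [3]. With $N_P$ pulses, each range bin gives a linear system
$$y=Ax+\nu ,$$
with $N_RN_P$ measurements, $N=N_TN_RN_P$ unknown angle-Doppler amplitudes and noise $\nu$.

Sugavanam, Ertin, Anitori and van Rossum [1, Lemma 5] state that the LASSO recovers a fixed scene of $K$ targets when $N_RN_P\gtrsim K\log^2N$. They apply a theorem of Candès and Plan [4] that requires independent rows. Rows belonging to the same pulse are dependent, and Section II shows that the statement cannot hold for arbitrary supports. Some restriction on the angular clustering of the targets is needed.

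The closest earlier analysis of clustering is due to Dorsch and Rauhut [5], who refined [6] for random fast time waveforms. In their array the angles split into $N_R$ exactly orthogonal classes. They recover a fixed scene with random phases and $s$ targets per class from order $s\log^3N$ samples per receiver, where $N$ is again the number of unknowns. Their uniform guarantee covers $s$ targets in total. Uniform blockwise guarantees are known for Kronecker product matrices [7]. The array of [1] has neither structure, since each receive beam leaks into all the others. With one receiver, the system is closely related to sparse channel separation [8], and the chaos bounds of [9], [10] give a restricted isometry from order $s\log^2s\log^2N$ measurements.

In this paper, we show that for random ST-CDMA and on-grid targets, the condition
$$N_P\gtrsim s\,(\log N_T+\log N_P\log\log N_P)$$
gives stable recovery of all scenes with at most $s$ targets per beam. For $K=sN_R$ evenly spread targets, this replaces the $K\log^2N$ measurements of [1] by at most order $K\log N\log\log N$. The guarantee is uniform over scenes, and the number of pulses does not depend on $N_R$. A converse matches it up to the iterated logarithm. Our decoder is an iterated exclusive LASSO, and we prove that $\ell_1$ minimization cannot take its place.

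The main step is an inequality, valid for every code, that transfers a restricted isometry of one receiver to the whole array with no loss in $N_R$. It adapts the stopping time methods used for Hardy spaces and their interpolation [11], [12]. The single receiver estimate builds on the entropic descent of Burstein, Iosevich and Krause [13], in which one relative entropy budget pays for approximation at all scales.

## II. SYSTEM MODEL

We use the model of [1], with element spacings $d_T=N_R\lambda/2$ and $d_R=\lambda/2$. We abbreviate $L=N_T$, $R=N_R$, $n=N_P$ and $e(t)=\exp(2\pi\sqrt{-1}\,t)$. Indices start at zero. Transmitter $i$ multiplies pulse $p$ by $h(p,i)$, and these symbols are independent and uniform on the unit circle.

There are $LR$ angle bins $u$ and $n$ Doppler bins $v$. Up to a relabeling of the bins and unimodular factors absorbed in $x$, receiver $r$ measures
$$(Ax)(r,p)=\frac1{\sqrt{LRn}}\sum_{u,v}x(u,v)\sum_{i=0}^{L-1}h(p,i)\,e\Big(\frac{(iR+r)u}{LR}+\frac{pv}{n}\Big).\tag{1}$$
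The columns of $A$ have unit expected energy.

Write $u=bL+c$ with $0\le b<R$ and $0\le c<L$. We call $b$ the *beam* and $c$ the *channel*. A beam consists of $L$ adjacent angles, which is one resolution cell of the receive array. Let $x_b\in\mathbb C^{L\times n}$ be the part of $x$ in beam $b$, and put
$$\|x\|_{\rm ex}=\Big(\sum_b\|x_b\|_1^2\Big)^{1/2}.$$
The operator $H_s$ keeps the $s$ largest entries of each beam and sets the others to zero.

For $z\in\mathbb C^{L\times n}$, define $\xi_p(z)\in\mathbb C^L$ and the single receiver matrix $B$ by
$$\xi_p(z)_c=\sum_vz(c,v)e(pv/n),\qquad g_c(p)=L^{-1/2}\sum_ih(p,i)e(ic/L),$$
$$X_p(z)=\sum_cg_c(p)\,\xi_p(z)_c,\qquad (Bz)(p)=n^{-1/2}X_p(z).$$
Parseval's identity gives $\sum_p\|\xi_p(z)\|_2^2=n\|z\|_2^2$. It also shows that $X_p(z)$ is a linear form in the symbols of pulse $p$ whose coefficient vector has norm $\|\xi_p(z)\|_2$.

For every integer $r$, let
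$$x^{[r]}(c,v)=R^{-1/2}\sum_be\Big(\frac{r(bL+c)}{LR}\Big)x(bL+c,v).$$
Then
$$(Ax)(r,\cdot)=Bx^{[r]}\quad(0\le r<R),\qquad \sum_{r=0}^{R-1}\|x^{[r]}\|_2^2=\|x\|_2^2.\tag{2}$$

Next, we explain why targets must be counted per beam. Let $L\ge2$, and let $S$ consist of the $2n$ cells with $u\in\{0,1\}$. For each pulse $p$, choose a unit vector $(a_0,a_1)$ with $g_0(p)a_0+g_1(p)a_1=0$. Put $x(u,v)=a_un^{-1/2}e(-pv/n)$ on $S$. Then $Ax$ is supported on pulse $p$, where it equals $R^{-1/2}g_1(p)a_1(e(r/LR)-1)$. Since $|g_1(p)|\le\sqrt L$, these scenes span an $n$-dimensional space on which $\|Ax\|_2\le2\pi L^{-1/2}\|x\|_2$.

Now take white Gaussian noise of variance $\sigma^2$ and a white Gaussian scene on $S$ of variance $\sigma^2L$. The posterior covariance has $n$ eigenvalues of at least $\sigma^2L/(1+4\pi^2)$. Averaging over the scene, every estimator has, for some fixed scene on $S$, an error of order at least $\sigma\sqrt{nL}$ with probability at least $1/2$. For fixed $n$ and $R=L\to\infty$, this exceeds the order $\sigma\sqrt{n\log N}$ that [1, Lemma 5] would give.

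## III. RECOVERY GUARANTEES

We first prove a restricted isometry for one receiver, then transfer it to the array, and finally analyze the decoder. The letter $C$ denotes absolute constants, and $\mathrm{KL}$ denotes relative entropy. Put $\Omega=\{\pm1,\pm\sqrt{-1}\}$. For $1\le s\le n$, let
$$\mathcal T=\{z\in\mathbb C^{L\times n}:\|z\|_2\le1,\ \|z\|_1\le\sqrt s\},\qquad\tau_k=3\cdot2^{-k}\sqrt s .$$
The first lemma is a multichannel form of the construction in [13]. It does not involve the code.

**Lemma 1:** Each $z\in\mathcal T$ can be assigned binary strings $D_0,D_1,\dots$, called records, with the following properties. The records that occur at stage $k$ form a prefix-free set. The record $D_k$ determines the earlier records and a vector $z^k$. Moreover,
$$\max_p\|\xi_p(z-z^k)\|_2\le\tau_k,\qquad\sum_k\tau_k^2|D_k|\le Cs\big[\log(2L)+\log(2n)\log(2n/s)\big].\tag{3}$$

*Proof:* Let $\|z_c\|_*=\sum_v(|\mathrm{Re}\,z(c,v)|+|\mathrm{Im}\,z(c,v)|)$. For $j\ge0$, put
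$$a_j=2^{1-j}\sqrt s,\quad \mathcal C_j=\{c:a_j/2<\|z_c\|_*\le a_j\},\quad q_j=|\mathcal C_j|,\quad w_j=2^{-j}q_j .$$
Since $\sum_c\|z_c\|_*\le\sqrt{2s}$, we have $\sum_jw_j\le2$.

For $c\in\mathcal C_j$, write $z(c,v)=a_j\sum_{\omega\in\Omega}\omega\,\mu_c(v,\omega)$, where $\mu_c$ is a probability distribution on $4n$ points. To obtain $\mu_c$, divide the positive and negative parts of $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$ by $a_j$ and spread the remaining mass uniformly. Then $\|\mu_c\|_2\le1/a_j+(4n)^{-1/2}$, and Jensen's inequality gives
$$\mathrm{KL}(\mu_c\|\mathrm{unif})\le\log(4n\|\mu_c\|_2^2)\le E_j:=\min\{\log(4n),\ \log(4^{j+1}n/s)\}.$$

We maintain distributions $\pi_c$, initially uniform. They define an estimate $\tilde z$, initially zero, in the same way that the $\mu_c$ define $z$.

At stage $k$, first record the sets $\mathcal C_j$ with $\lceil j/2\rceil=k$. Then, for each $j\le2k$, set $t=2^{-k}\sqrt{sw_j}$ and repeat the following update for as long as possible. Find a pulse $p$ for which the restriction $d$ of $\xi_p(z-\tilde z)$ to $\mathcal C_j$ has norm greater than $t$. From a fixed $1/2$-net of the unit sphere of $\mathbb C^{q_j}$, with at most $5^{2q_j}$ points, choose $f$ such that $\mathrm{Re}\langle d,f\rangle\ge t/2$. Record $(p,f)$. For $c\in\mathcal C_j$, multiply $\pi_c(v,\omega)$ by
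$$\exp\big(\gamma\,\mathrm{Re}[\bar f_c\,\omega\,e(pv/n)]\big),\qquad\gamma=t/(2a_j),$$
and renormalize.

By Hoeffding's lemma, an update decreases $\sum_{c\in\mathcal C_j}\mathrm{KL}(\mu_c\|\pi_c)$ by at least
$$\frac{\gamma t}{2a_j}-\frac{\gamma^2}2=\frac{4^{j-k}w_j}{32}.$$
This sum starts at no more than $q_jE_j$. Hence the numbers $m_{jk}$ of updates satisfy
$$\sum_k4^{-k}m_{jk}\le32\cdot2^{-j}E_j.\tag{4}$$

Let $z^k$ be the estimate at the end of stage $k$, and let $D_k$ contain everything recorded so far. Replaying $D_k$ recovers $z^k$. For every $p$,
$$\|\xi_p(z-z^k)\|_2^2\le4^{-k}s\sum_{j\le2k}w_j+\sum_{j>2k}q_ja_j^2\le6\cdot4^{-k}s\le\tau_k^2 .$$

In a self-delimiting encoding, $\mathcal C_j$ takes $C(q_j+1)\log(2L)$ bits and an update takes $C(\log(2n)+q_j)$ bits. Stage $k$ also needs $2k+1$ end markers. A bit written at stage $k$ has total weight $\frac43\,4^{-k}$ in $\sum_l4^{-l}|D_l|$. By (4),
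$$\sum_k4^{-k}|D_k|\le C+C\sum_j2^{-j}\big[(q_j+1)\log(2L)+E_j\log(2n)+E_jq_j\big].$$
Use $E_j\le\log(4^{j+1}n/s)$ in the second term in brackets and $E_j\le\log(4n)$ in the third. Since $\sum_j2^{-j}q_j\le2$, this proves (3). ∎

A small value of $\|\xi_p(z-z^k)\|_2$ does not force a small value of $X_p(z-z^k)$, because $z$ may depend on the code. A second entropy argument controls these errors over all scales together.

**Lemma 2:** Let $0<\delta<1$, $1\le s\le n$ and $\Lambda=\log(2L/\delta)+\log(2n)\log(2n/s)$. If $n\ge Cs\Lambda$, then with probability at least $1-\delta$ every $s$-sparse $z$ satisfies
$$\tfrac12\|z\|_2\le\|Bz\|_2\le2\|z\|_2 .$$

*Proof:* Fix a small absolute constant $\varepsilon\le1/2$, and let $k_*$ be the first index with $\tau_{k_*}\le\varepsilon$. Sums over $k$ run from $0$ to $k_*$.

For $z\in\mathcal T$, partition the pulses as follows. For $k<k_*$, the set $P_k$ consists of the pulses not yet assigned for which $\|\xi_p(z^k)\|_2>\tau_k/\varepsilon$. The set $P_{k_*}$ contains the rest. Thus $D_k$ determines $P_0,\dots,P_k$. We have
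$$\sum_k\tau_k^2|P_k|\le5\varepsilon^2n,\qquad\|\xi_p(z^k)\|_2\le5\tau_k/\varepsilon\quad(p\in P_k).\tag{5}$$
The first bound holds because $\|\xi_p(z)\|_2\ge\tau_k/(2\varepsilon)$ on $P_k$ for $k<k_*$. For $k\ge1$, the second follows from (3), since $p$ was not assigned at stage $k-1$. For $k=0$, it follows from $\|\xi_p(z)\|_2\le\sqrt s$.

Put $\ell_k=|D_k|+k+\log(8/\delta)$. By Kraft's inequality, $\exp(-\ell_k)$ sums to at most $\delta/4$ over all stages and records. By Lemma 1, $\sum_k\tau_k^2\ell_k\le Cs\Lambda$ for each $z$.

*The approximations.* For a fixed record, the variables $|X_p(z^k)|^2$ are independent, with mean $\|\xi_p(z^k)\|_2^2$ and subexponential norm at most a constant times this mean. Apply Bernstein's inequality on $P_k$ with failure probability $2\exp(-\ell_k)$, use (5), and sum over $k$. With probability at least $1-\delta/2$, every $z\in\mathcal T$ satisfies
$$\Big|\sum_k\sum_{p\in P_k}\big(|X_p(z^k)|^2-\|\xi_p(z^k)\|_2^2\big)\Big|\le\varepsilon\sum_k\sum_{p\in P_k}\|\xi_p(z^k)\|_2^2+C\varepsilon^{-3}s\Lambda.\tag{6}$$

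*The residuals.* Define $\rho(p)=X_p(z-z^k)$ for $p\in P_k$. We claim that, with probability at least $1-\delta/4$, every $z\in\mathcal T$ satisfies
$$\|\rho\|_2^2\le C(\varepsilon^2n+s\Lambda),\tag{7}$$
with $C$ independent of $\varepsilon$.

A *history* at stage $k$ consists of a record $D_k$ that occurs and vectors $Y_l\in\tau_l\mathbb Z[\sqrt{-1}]^{P_l}$ for $l\le k$. Give it the cost
$$t_k=\ell_k+\sum_{l\le k}\Big(C_1|P_l|+\frac{\|Y_l\|_2^2}{100\tau_l^2}\Big),\qquad C_1=\log\sum_{a\in\mathbb Z[\sqrt{-1}]}\exp(-|a|^2/100).$$
Then $\exp(-t_k)$ sums to at most $\delta/4$ over all stages and histories.

For a distribution $\mu$ on the $4Ln$ triples $(c,v,\omega)$, let $z_\mu(c,v)=\sqrt{2s}\sum_\omega\omega\,\mu(c,v,\omega)$. Every element of $\mathcal T$ has this form. For a fixed history, define
$$\mathcal M_k=\{\mu:\|\xi_p(z_\mu-z^l)\|_2\le\tau_l\ \text{ for all }l\le k,\ p\in P_l\},$$
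$$G_l(\mu)=\mathrm{Re}\sum_{p\in P_l}\overline{Y_l(p)}\,X_p(z_\mu-z^l),$$
$$V_k=\max_{\mu\in\mathcal M_k}\Big[\sum_{l\le k}G_l(\mu)-8s\,\mathrm{KL}(\mu\|\mathrm{unif})\Big].$$
The sets $\mathcal M_k$ are nonempty, compact, convex and decreasing. Let $\mu_k$ be the unique maximizer, with $V_{-1}=0$ and $\mu_{-1}$ uniform.

Csiszár's inequality [14] states that if $\mu^*$ minimizes $\mathrm{KL}(\cdot\|\pi)$ on a convex set, then $\mathrm{KL}(\mu\|\pi)\ge\mathrm{KL}(\mu\|\mu^*)+\mathrm{KL}(\mu^*\|\pi)$ on that set. Each $G_l$ is affine, so the objective of $V_{k-1}$ is a constant minus $8s\,\mathrm{KL}(\mu\|\pi)$ for a positive distribution $\pi$. Therefore
$$V_k-V_{k-1}\le W_k:=\max_{\mu\in\mathcal M_k}\big[G_k(\mu)-8s\,\mathrm{KL}(\mu\|\mu_{k-1})\big].$$

Condition on the symbols of the pulses outside $P_k$. This fixes $\mu_{k-1}$. Write $G_k(\mu)=\sum_a\mu(a)\Gamma_a-\Gamma$, where $a$ runs over the triples and $\Gamma$ is the mean-zero term coming from $z^k$. Hoeffding's lemma gives $\mathbb E\exp(\gamma\Gamma_a)\le\exp(\gamma^2s\|Y_k\|_2^2)$. Maximizing over all distributions and using Jensen's inequality,
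$$\mathbb EW_k\le8s\,\mathbb E\log\sum_a\mu_{k-1}(a)\exp\Big(\frac{\Gamma_a}{8s}\Big)\le\frac{\|Y_k\|_2^2}8 .$$

We next use [15, Thm. 6.7]. Let $W$ be a function of independent variables, and let $W^{(i)}$ be its infimum over the $i$th variable. If $\sum_i(W-W^{(i)})^2\le v$ always holds, then $\mathbb P(W>\mathbb EW+\sqrt{2vt})\le\exp(-t)$.

Here $W_k$ is a maximum of real affine functions of the remaining symbols. By the definition of $\mathcal M_k$, their coefficient vectors have norm at most $\tau_k\|Y_k\|_2$. We may thus take $v=4\tau_k^2\|Y_k\|_2^2$. With probability at least $1-\delta/4$, all histories satisfy
$$V_k-V_{k-1}\le\tfrac18\|Y_k\|_2^2+\tau_k\|Y_k\|_2\sqrt{8t_k}\le\tfrac14\|Y_k\|_2^2+16\tau_k^2t_k.\tag{8}$$

Given $z=z_\mu\in\mathcal T$, choose $Y=(Y_k)_k$ by rounding $\rho$ to the prescribed lattices. Then $\mu\in\mathcal M_{k_*}$, and $\|\rho-Y\|_2^2\le5\varepsilon^2n$ by (5). Sum (8), using $\sum_{k\ge l}\tau_k^2\le\frac43\tau_l^2$ and $16\cdot\frac43\cdot\frac1{100}<\frac14$. This gives
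$$\mathrm{Re}\langle\rho,Y\rangle-8s\log(4Ln)\le V_{k_*}\le\tfrac12\|Y\|_2^2+C(\varepsilon^2n+s\Lambda).$$
Since $2\,\mathrm{Re}\langle\rho,Y\rangle-\|Y\|_2^2=\|\rho\|_2^2-\|\rho-Y\|_2^2$, the claim (7) follows.

*Conclusion.* A unit $s$-sparse vector $z$ lies in $\mathcal T$. By (3) and (5), the number $(n^{-1}\sum_k\sum_{p\in P_k}\|\xi_p(z^k)\|_2^2)^{1/2}$ is within $\sqrt5\,\varepsilon$ of $1$. Choose $\varepsilon$ small and then $n/(s\Lambda)$ large. Now (6) and (7) give $|\,\|Bz\|_2-1|\le1/2$. ∎

We now pass to the array. The vectors $x^{[r]}$ in (2) mix all beams and need not be sparse. A smooth window in $r$ would localize the beams, but the data stop abruptly at the ends of the aperture. Each end acts as a projection onto positive frequencies, whose norm on $\ell_1$-valued functions grows with the dimension. The next lemma avoids this loss: its last term contains the function before projection.

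For a vector valued function on $[0,1]$, write $\|F\|_{L^2(\ell_q)}=(\int_0^1\|F(\theta)\|_q^2\,d\theta)^{1/2}$.

**Lemma 3:** Let $\kappa\ge1$ be an integer and $0<\alpha\le\beta$. Let $B$ be any matrix such that
$$\alpha\|z\|_2\le\|Bz\|_2\le\beta\|z\|_2\quad\text{for all $\kappa$-sparse }z.\tag{9}$$
Let $F(\theta)=\sum_r\hat F(r)e(r\theta)$ be a vector valued trigonometric polynomial, and let $F_+$ be its part with $r\ge1$. Then
$$\alpha\|F_+\|_{L^2(\ell_2)}\le\|BF_+\|_{L^2(\ell_2)}+\frac{C\beta}{\sqrt\kappa}\|F\|_{L^2(\ell_1)} .$$

*Proof:* Put $m=\|F\|_{L^2(\ell_1)}$ and assume $m>0$. The harmonic extension of $F$ to the unit disc is $f(\zeta)+g(\bar\zeta)$, where $f$ and $g$ are polynomials and $f$ extends $F_+$. Let $Z_t$ be complex Brownian motion from $0$ with $d\langle Z,\bar Z\rangle=dt$, stopped at its exit time $T$ from the disc. Then $M(t)=f(Z_t)+g(\bar Z_t)$ is a bounded continuous martingale.

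The mean value property gives $\|M(0)\|_1\le m$. Doob's inequality shows that $m^*=\sup_t\|M(t)\|_1$ satisfies $\mathbb E(m^*)^2\le4m^2$. For a bounded predictable matrix $J_t$, Itô's isometry and $d\langle Z,Z\rangle=0$ give
$$\mathbb E\Big\|\int_0^TJ_t\,dM\Big\|_2^2=\mathbb E\int_0^T\big(\|J_tf'(Z_t)\|_2^2+\|J_tg'(\bar Z_t)\|_2^2\big)\,dt.\tag{10}$$

We divide time into epochs. Put $m_i=2^im$ and $T_0=0$. Given $T_i$, let $\sigma_{ij}$ be the first time $t\ge T_i$ at which coordinate $j$ satisfies $|M_j(t)|\ge16m_i/\kappa$. Let $T_{i+1}$ be the first time $t\ge T_i$ at which one of the following holds:

- $t=T$;
- $\|M(t)\|_1=2m_i$;
- more than $\kappa$ coordinates have $\sigma_{ij}\le t$.

By induction, $\|M(T_i)\|_1\le m_i$. Since $M$ is bounded, $T_i=T$ beyond a deterministic index.

Conditionally on the past at $T_i$, optional stopping gives
$$\frac{16m_i}\kappa\,\mathbb E\,\#\{j:\sigma_{ij}\le T_{i+1}\}\le\sum_j\mathbb E|M_j(\sigma_{ij}\wedge T_{i+1})|\le\mathbb E\|M(T_{i+1})\|_1\le2m_i .$$
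The third stopping condition thus has conditional probability at most $1/8$. With $p_i=\mathbb P(T_i<T)$, we obtain
$$p_{i+1}\le p_i/8+\mathbb P(m^*\ge2^{i+1}m).$$
Multiplying by $4^{i+1}$ and summing gives $\sum_i4^ip_i\le1+\frac12\sum_i4^ip_i+\frac{16}3$. Hence
$$\sum_i4^ip_i\le13.\tag{11}$$

For $T_i<t\le T_{i+1}$, let $\Pi_t$ be the projection onto the coordinates with $\sigma_{ij}<t$. It is predictable and has rank at most $\kappa$. The vector $U_i=\int_{T_i}^{T_{i+1}}(I-\Pi_t)\,dM$ has entries
$$M_j(\sigma_{ij}\wedge T_{i+1})-M_j(T_i).$$
An entry is zero if $\sigma_{ij}=T_i$, and otherwise has modulus at most $32m_i/\kappa$. All but at most $\kappa$ entries agree with those of $M(T_{i+1})-M(T_i)$. Therefore
$$\|U_i\|_\infty\le32m_i/\kappa,\qquad\|U_i\|_1\le35m_i .$$

Sort the entries of $U_i$ by size and split them into blocks of length $\kappa$. The $\ell_2$ norms of the blocks sum to at most
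$$\sqrt\kappa\,\|U_i\|_\infty+\|U_i\|_1/\sqrt\kappa\le67m_i/\sqrt\kappa .$$
This bounds both $\|U_i\|_2$ and $\|BU_i\|_2/\beta$. The $U_i$ are martingale differences, and $U_i=0$ unless $T_i<T$. By (11), their sum $U$ satisfies
$$\mathbb E\|U\|_2^2\le Cm^2/\kappa,\qquad\mathbb E\|BU\|_2^2\le C\beta^2m^2/\kappa .$$

Write $[\![\phi]\!]=(\mathbb E\int_0^T\|\phi_t\|_2^2\,dt)^{1/2}$ and $f'=f'(Z_t)$. By (10),
$$[\![(I-\Pi)f']\!]\le Cm/\sqrt\kappa,\qquad[\![B(I-\Pi)f']\!]\le C\beta m/\sqrt\kappa .$$
The vector $\Pi_tf'$ is $\kappa$-sparse at every time, so (9) gives
$$\alpha[\![f']\!]\le[\![B\Pi f']\!]+\alpha[\![(I-\Pi)f']\!]\le[\![Bf']\!]+C\beta m/\sqrt\kappa .$$
Finally, $f(0)=0$, so Itô's isometry gives $[\![f']\!]=\|F_+\|_{L^2(\ell_2)}$ and $[\![Bf']\!]=\|BF_+\|_{L^2(\ell_2)}$. ∎

**Lemma 4:** For any phase code whose single receiver matrix satisfies (9), any $R\ge1$ and any scene $x$,
$$\alpha\|x\|_2\le2\|Ax\|_2+\frac{C\beta}{\sqrt\kappa}\|x\|_{\rm ex}.$$

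*Proof:* Let $\phi_r=(1-|r|/(R+1))_+$, and let $\Phi(\theta)=\sum_r\phi_re(r\theta)$ be the Fejér kernel. We place one window at each end of the aperture:
$$F(\theta)=\sum_r\phi_r\,x^{[r-1]}e(r\theta),\qquad\tilde F(\theta)=\sum_r\phi_r\,x^{[R-r]}e(r\theta).$$
Their positive frequencies involve only $x^{[0]},\dots,x^{[R-1]}$. By (2), both $BF_+$ and $B\tilde F_+$ have $L^2(\ell_2)$ norm at most $\|Ax\|_2$. The two weights of $x^{[r]}$ satisfy $\phi_{r+1}+\phi_{R-r}=1$, so
$$\|x\|_2\le\|F_+\|_{L^2(\ell_2)}+\|\tilde F_+\|_{L^2(\ell_2)} .$$

Let $\Phi^*(\theta)=\max_{|t|\le1/R}\Phi(\theta+t)$. Substituting the definition of $x^{[r]}$ gives
$$\|F(\theta)\|_1\le R^{-1/2}\sum_b\|x_b\|_1\,\Phi^*(\theta+b/R).$$
The same bound holds for $\tilde F$ with $\theta-b/R$. Since $\Phi^*(\theta)\le CR(1+R\,\mathrm{dist}(\theta,\mathbb Z))^{-2}$, we have $\int_0^1\Phi^*\le C$ and $\sum_b\Phi^*(\theta\pm b/R)\le CR$. By the Cauchy-Schwarz inequality, $F$ and $\tilde F$ have $L^2(\ell_1)$ norm at most $C\|x\|_{\rm ex}$. Apply Lemma 3 to both and add. ∎

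The decoder combines the exclusive LASSO penalty [16] with iterated hard thresholding [17]. Starting from $x^0=0$, it computes
$$w^t\in\arg\min_w\ \|y-Aw\|_2^2+\frac{\|w-x^t\|_{\rm ex}^2}{2^{13}s},\qquad x^{t+1}=H_{2s}w^t.\tag{12}$$
Each minimization is convex, and the noise level is not an input. We can now state the main guarantee.

**Theorem 1:** Consider model (1) with independent uniform phases. Let $s\ge1$ be an integer, let $0<\delta<1$, and suppose that
$$N_P\ge Cs\big[\log(2N_T/\delta)+\log(2N_P)\log\log(16N_P)\big].\tag{13}$$
With probability at least $1-\delta$ over the code, the following holds for every $N_R$, every scene $x$, every noise vector $\nu$ and every $t\ge0$:
$$\|x^t-x\|_2\le2^{-t}\|x\|_2+C\Big(\frac{\|x-H_sx\|_{\rm ex}}{\sqrt s}+\eta(\nu)\Big).\tag{14}$$
Here $\eta(\nu)\le\|\nu\|_2$ does not depend on $x$. If $\nu$ is white complex Gaussian noise of variance $\sigma^2$, independent of the code, then
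$$\mathbb E_\nu\,\eta(\nu)^2\le C\sigma^2N_R\,s\log(2N_TN_P/s).\tag{15}$$

*Proof:* Let $\kappa$ be a sufficiently large constant multiple of $s$. For positive $a,K,\varepsilon$ we have $a\log(2K)\le\varepsilon K+a\log(2a/\varepsilon)$. Taking $a=\log(2n)$, $K=n/\kappa$ and a small constant $\varepsilon$ shows that (13) implies the hypothesis of Lemma 2 at order $\kappa$. The event in that lemma does not involve $R$. On this event, Lemma 4 gives, for every $w$,
$$\|w\|_2^2\le Q(w)^2:=32\|Aw\|_2^2+\gamma\|w\|_{\rm ex}^2,\qquad\gamma=\frac1{256s}.\tag{16}$$
Define $\eta=\sup\{|\langle\nu,Aw\rangle|:Q(w)\le1\}$. Then $\eta\le\|\nu\|_2$.

Put $d=x-x^t$ and $f=w^t-x$. Comparing $w^t$ with $x$ in (12) gives
$$32\|Af\|_2^2+\gamma\|d+f\|_{\rm ex}^2\le64\,\eta\,Q(f)+\gamma\|d\|_{\rm ex}^2 .$$
Since $\|f\|_{\rm ex}^2\le2\|d+f\|_{\rm ex}^2+2\|d\|_{\rm ex}^2$, we get $Q(f)^2\le128\,\eta\,Q(f)+4\gamma\|d\|_{\rm ex}^2$. Hence
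$$\|f\|_2\le Q(f)\le128\,\eta+\frac{\|d\|_{\rm ex}}{8\sqrt s}.$$

Let $\bar x=H_{2s}x$, $\Delta=\|x-H_sx\|_{\rm ex}/\sqrt s$ and $E_t=\|x^t-\bar x\|_2$. In beam $b$, every entry of $x-\bar x$ has modulus at most $\|(x-H_sx)_b\|_1/s$. Thus $\|x-\bar x\|_2\le\Delta$. The vector $x^t-\bar x$ has at most $4s$ nonzero entries per beam, so $\|d\|_{\rm ex}\le\sqrt s\,(2E_t+\Delta)$. Also, $x^{t+1}$ is at least as close to $w^t$ as $\bar x$ is. Therefore
$$E_{t+1}\le2\|w^t-\bar x\|_2\le2\|f\|_2+2\Delta\le\tfrac12E_t+256\,\eta+\tfrac94\Delta .$$
Iterating from $E_0\le\|x\|_2$ proves (14).

For (15), put $\zeta=A^*\nu$. Splitting each beam of $w$ into sorted blocks of length $s$ gives
$$|\langle\zeta,w\rangle|\le\|H_s\zeta\|_2\big(\|w\|_2+\|w\|_{\rm ex}/\sqrt s\big)\le17\,\|H_s\zeta\|_2\,Q(w).$$
The columns of $A$ have the same norms as those of $B$, which are at most $2$. Each entry of $\zeta$ thus satisfies $\mathbb E\exp(|\zeta_j|^2/(8\sigma^2))\le2$. Two applications of Jensen's inequality give, for each beam,
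$$\mathbb E\,\frac{\|(H_s\zeta)_b\|_2^2}{8\sigma^2s}\le\mathbb E\log\Big(\frac1s\sum_{j\text{ in beam }b}\exp\frac{|\zeta_j|^2}{8\sigma^2}\Big)\le\log\frac{2Ln}s .$$
Summing over the beams proves (15). ∎

For a scene with $s$ targets in every beam, and so $K=sN_R$ in total, the limiting root mean square error is at most $C\sigma\sqrt{K\log(2N/K)}$. Without noise, the iterates converge to the scene. The next result shows that (13) is necessary up to the iterated logarithm, however many receivers are used.

**Theorem 2:** For each $C_0\ge1$ there are $c_0,s_0>0$ with the following property. Suppose that $N_T\ge2$ and $s_0\le s\le N_P\le c_0s\log(N_TN_P)$. Then, with probability at least $3/4$ over the code, no decoder $\hat x$ satisfies
$$\|\hat x(Ax+\nu)-x\|_2\le C_0\big(\|x-H_sx\|_{\rm ex}/\sqrt s+\|\nu\|_2\big)\quad\text{for all }x,\nu .$$

*Proof:* Such a decoder has $\hat x(0)=0$. Take $x_b=R^{-1/2}z$ in every beam and $\nu=-Ax$. Then $x^{[0]}=z$ and $x^{[r]}=0$ for $0<r<R$. Hence every $z$ satisfies
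$$\|z\|_2\le C_0\big(\|z-H_sz\|_1/\sqrt s+\|Bz\|_2\big).\tag{17}$$

Suppose first that $L\ge n$, and take $s_0\ge3$. The Garnaev-Gluskin bound [18, Ch. 10] states that a subspace of $\mathbb R^d$ of codimension at most $m<d$ contains a nonzero $z$ with
$$\|z\|_2^2\ge C^{-1}\min\{1,\ (1+\log(d/m))/m\}\,\|z\|_1^2 .$$
Apply it to the real kernel of $B$, with $d=Ln$ and $m=2n$. Together with (17), it gives
$$\frac{CC_0^2}s\ge\min\Big\{1,\frac{\log(Ln)}{4n}\Big\}\ge\min\Big\{1,\frac1{4c_0s}\Big\}.$$
This is false for large $s_0$ and small $c_0$.

Suppose now that $L<n$, so that $q=\lceil n/s\rceil\le4c_0\log n$. Put $\varepsilon=1/(2C_0)$ and fix an integer $M>32C_0^2$. The probability that $|g_0(p)|\le\varepsilon$ is positive for each $L\ge2$, and it has a positive limit by the central limit theorem. It is therefore at least some $\pi_0>0$ depending only on $\varepsilon$. Since $\mathbb E|g_0(p)|^4\le2$, the Paley-Zygmund inequality shows that it is at most $3/4$.

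Take $\lfloor n/(3Mq)\rfloor$ disjoint runs of $2Mq+1$ consecutive pulses. Call a run *quiet* if $|g_0(p)|\le\varepsilon$ throughout it. For small $c_0$, each run is quiet with probability at least $\pi_0^{3Mq}\ge n^{-1/2}$. For large $s_0$, a quiet run thus exists with probability at least $7/8$.

Let $p_0$ be the center of the first quiet run. Set $z(0,v)=s^{-1/2}e(-p_0v/n)$ for $v<s$, and $z=0$ elsewhere. Then $\|Bz\|_2^2$ is a weighted average of the $|g_0(p)|^2$. At cyclic distance $d$ from $p_0$, the weight is at most $q/(4d^2)$. The weights outside the run sum to at most $1/(2M)$.

Conditionally on $p_0$, each $|g_0(p)|^2$ outside the run has mean at most $4$, because a run fails to be quiet with probability at least $1/4$. By Markov's inequality, with conditional probability at least $7/8$,
$$\|Bz\|_2^2\le\varepsilon^2+16/M<C_0^{-2}.$$
As $z$ is an $s$-sparse unit vector, this contradicts (17). ∎

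Finally, we show that leakage between beams does affect $\ell_1$ minimization, which is the noiseless limit of the LASSO.

**Theorem 3:** Let $N_T\ge11$, $N_R\ge16$ and $1\le s\le N_P$. There is a scene $x$, independent of the code and with at most $s$ targets per beam, such that
$$\mathbb P\big(x\text{ minimizes }\|x'\|_1\text{ subject to }Ax'=Ax\big)\le\frac{CN_P}{s\log^2N_R}.$$

*Proof:* Let $w(0,v)=1$ for $v<s$, and $w=0$ elsewhere. Let $D$ multiply channel $c$ by $e(c/L)$, so that $Dw=w$. We first construct a vector $z$ with
$$Bz=0,\qquad BDz=Bw,\qquad\mathbb E\|z\|_1^2\le Cns.\tag{18}$$

At pulse $p$, the two equations prescribe two linear forms in $\xi_p(z)$. Their coefficient vectors both have squared norm $L$, and their normalized inner product is
$$\rho_p=\frac1L\sum_c|g_c(p)|^2e(c/L)=\frac1L\sum_i\zeta_i,\qquad\zeta_i=h(p,i)\,\overline{h(p,i+1\bmod L)} .$$
The solution of least norm has
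$$\|\xi_p(z)\|_2^2=\frac{|g_0(p)|^2\,\|\xi_p(w)\|_2^2}{L(1-|\rho_p|^2)}.$$

The variables $\zeta_0,\dots,\zeta_{L-2}$ are independent and uniform. Form $J=\lfloor(L-1)/10\rfloor\ge L/20$ disjoint groups of five pairs. Let $Y_j$ be the sum of $|\zeta-\zeta'|^2$ over the pairs in group $j$. Then $\mathbb P(Y_j\le t)\le Ct^{5/2}$, so $\mathbb EY_j^{-2}\le C$. Moreover,
$$1-|\rho_p|^2=\frac1L\sum_i|\zeta_i-\rho_p|^2\ge\frac1{40J}\sum_jY_j .$$
Jensen's inequality gives $\mathbb E(1-|\rho_p|^2)^{-2}\le C$. With $\mathbb E|g_0(p)|^4\le2$, the Cauchy-Schwarz inequality yields $\mathbb E\|z\|_2^2\le Cs/L$. Now (18) follows from $\|z\|_1^2\le Ln\|z\|_2^2$.

Put $M=\lfloor R/2\rfloor$ and $\phi_r=(1-|r|/M)_+$. Let $\Phi(\theta)=\sum_r\phi_re(r\theta)$ and $G(\theta)=\sum_{r\ge1}\phi_re(r\theta)$. For $u=bL+c$, define
$$x(u,v)=G\Big(\frac u{LR}\Big)w(c,v),\qquad x'(u,v)=\Phi\Big(\frac u{LR}\Big)z(c,v).$$
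The scene $x$ is deterministic and has at most $s$ targets per beam. Summing over $b$ shows that, for $0\le r<R$,
$$x^{[r]}=\sqrt R\,\phi_{R-r}Dw,\qquad x'^{[r]}=\sqrt R\,(\phi_rz+\phi_{R-r}Dz).$$
By (2) and (18), $Ax'=Ax$.

Since $\Phi\ge0$ and $\sum_b\Phi(\theta+b/R)=R$, we have $\|x'\|_1=R\|z\|_1$. To bound $\|x\|_1$ from below, let $P(\theta)=\sum_{r=1}^{M-1}\sin(2\pi r\theta)/r$, which satisfies the classical bound $|P|\le2$. Orthogonality of the sines gives
$$\|x\|_1=s\sum_b|G(b/R)|\ge\frac s2\sum_bP(b/R)\,\mathrm{Im}\,G(b/R)=\frac{sR}4\sum_{r=1}^{M-1}\frac{\phi_r}r\ge\frac{sR}4(\log M-1).$$
So $x$ can be a minimizer only if $\|z\|_1\ge s(\log M-1)/4$. Markov's inequality and (18) complete the proof. ∎

For example, fix $N_T\ge11$ and a number of pulses satisfying (13) with $s=1$, and let $N_R$ grow. Then $\ell_1$ minimization fails on a fixed scene with at most one target per beam, with probability tending to one. With probability at least $1-\delta$, the decoder (12) recovers all such scenes.

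## IV. CONCLUSION

In this paper, we analyzed random slow time phase codes for on-grid targets and a filled virtual array. The number of targets per receive beam that can be recovered uniformly and stably is of order $N_P/\log(N_TN_P)$, up to a factor $\log\log N_P$, when $N_T\ge2$ and this number exceeds a constant. It does not depend on the number of receivers, so the total number of recoverable targets grows linearly in $N_R$. An iterated exclusive LASSO attains this scaling, while $\ell_1$ minimization does not. We have not settled whether the iterated logarithm is needed, and we have not treated off-grid targets. Lemma 4 holds for every phase code, so a guarantee for dithered DDMA would follow from a restricted isometry for a single receiver.
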